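\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ek}{\varepsilon_k}
\newcommand{\calP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{The price of convexity in spectral reweighting for robust mean estimation: logarithmic weights, truncation, and moment adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

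\begin{document}
\maketitle

\begin{abstract}
We study how far the optimization landscape of robust mean estimation by reweighting can be improved. Oliveira, Rico and Thompson showed that, when less than a third of the sample is trimmed, the nonconvex spectral norm $\|\Sigma_w\|$ of the weighted covariance leads to the optimal rate for isotropic distributions with $p\ge2$ moments, without knowledge of $p$. We consider all losses $\log\|\Sigma_w\|+R(w)$ with a symmetric, data-independent penalty $R$; trimming is the case of an indicator. In this class the nonconvexity can be removed, but only by giving up adaptation to $p$. First, we construct a loss that is convex in the logarithms of the weights for every sample. Its subgradients cost one top eigenvector, and it attains the optimal sub-Gaussian rate under bounded covariance for every fixed contamination fraction $\eps<\frac12$. Second, we prove that, already in the plane, every loss of the class that is convex in the log-weights has an implicit truncation level $B$: for each $p$, its large-sample error is at least of order $\eps B+B^{1-p}$ on some isotropic distribution with bounded $p$-th moments. Our loss matches this bound for $1\lesssim B\lesssim\eps^{-1/2}$. As a result, for small $\eps$ and large samples, the best such loss misses the adaptive rate by a factor of order exactly $\eps^{-1/3}$. If the loss is instead convex in the weights, or in a positive power of them, three outliers make its error unbounded.
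\end{abstract}

\section{Introduction}

Polynomial-time estimators of a high-dimensional mean that tolerate a constant fraction of outliers go back to~\cite{DKK,LRV}; see the book~\cite{DK}. The simplest ones assign a weight to each observation and adjust the weights until the weighted covariance is small. We work in the usual model.

\begin{assumption}[Strong contamination]\label{as:model}
The clean sample consists of $n$ independent copies of a vector $X\in\re^d$ with mean $\mu$ and covariance $\Sigma\neq0$. An adversary who sees it replaces at most $\eps n$ points, where $\eps\in[0,\frac12)$. We observe the result $x=(x_1,\ldots,x_n)$.
\end{assumption}

For $p\ge2$ let $\nu_p:=\sup_{\|v\|=1}(\mathbb E|\langle X-\mu,v\rangle|^p)^{1/p}$, possibly infinite, so that $\nu_2^2=\|\Sigma\|$. We call $X$ \emph{isotropic} if $\Sigma$ is a multiple of $I_d$. The multiple is not assumed known. At confidence level $1-\delta$, the benchmark error is
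\begin{equation}\label{eq:rate}
 r=r(n,\delta,\eps):=r_0+\inf_{p\ge2}\nu_p\,\eps^{1-1/p},\qquad
 r_0:=\sqrt{\frac{\tr\Sigma}{n}}+\nu_2\sqrt{\frac{\log(3/\delta)}{n}} .
\end{equation}

For $w$ in the probability simplex $\Delta_n$ and $\nu\in\re^d$, put
\[
 \mu_w:=\sum_iw_ix_i,\qquad \Sigma_w(\nu):=\sum_iw_i(x_i-\nu)(x_i-\nu)^\top,\qquad \Sigma_w:=\Sigma_w(\mu_w).
\]
For an integer $0<k<n$, let $\ek:=k/n$ and let $\Delta_{n,k}:=\{w\in\Delta_n:\max_iw_i\le\frac1{n-k}\}$ be the capped simplex. Reweighting methods are built around the nonconvex problem
\begin{equation}\label{eq:capped}
 \min_{w\in\Delta_{n,k}}\|\Sigma_w\| .
\end{equation}
Its stationary points give good estimates of $\mu$ when $\ek<\frac13$, and they can be arbitrarily bad otherwise~\cite{CDGS,ZJS}.

Oliveira, Rico and Thompson~\cite{ORT} describe this landscape quantitatively. They use $\|\Sigma_w\|$ as an inexact oracle for $F(w):=\lambda_1(\Sigma_w(\mu)-\Sigma)$, where $\lambda_1$ is the top eigenvalue. For $\ek$ bounded away from $\frac13$, their methods have error $O(r+\sqrt{\ek\|\Sigma\|})$ in general. For isotropic $X$ the error is $O(r)$, with no knowledge of $p$ or $\nu_p$, a property called \emph{moment adaptation}. Of the two losses in their analysis, $F$ is convex but cannot be evaluated, and $\|\Sigma_w\|$ can be evaluated but is not convex. The strongest improvement one could hope for is the following.
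\begin{quote}
\textbf{Question 1.} \emph{Is there an observable spectral loss that is convex and whose minimizers are optimal robust estimators? Can it work beyond the threshold $\frac13$?}
\end{quote}
It is also possible that the nonconvexity of~\eqref{eq:capped} serves a statistical purpose.
\begin{quote}
\textbf{Question 2.} \emph{Can a convex spectral loss adapt to the moments? If not, how much must it lose against the rate $r$?}
\end{quote}

\subsection{Main results}

\paragraph{Penalized spectral losses.}
We answer both questions for losses of the form
\begin{equation}\label{eq:class}
 L_x(w):=\log\|\Sigma_w\|+R(w).
\end{equation}
The penalty $R\ge0$ is symmetric, vanishes at the uniform weights and may be infinite. It may depend on $(n,d,\eps,\delta)$, but not on the data. Because of the logarithm, the minimizers do not depend on the unit of measurement, as one wants when the scale of $\Sigma$ is unknown. Problem~\eqref{eq:capped} is the case where $R$ is $0$ on $\Delta_{n,k}$ and $+\infty$ elsewhere.

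\paragraph{An observable convex problem.}
For $a\in(0,\frac12]$ and a matrix $A\succeq0$, define
\begin{equation}\label{eq:J}
 J_a(w):=a\log\lambda_1(\Sigma_w+A)-\frac1n\sum_{i=1}^n\log(nw_i)+(1-2a)\log\max_i\,(nw_i).
\end{equation}
The default is $A=0$, and then $J_a/a$ has the form~\eqref{eq:class}. The matrix $A$ serves to include a known covariance or a small ridge.

\begin{theorem}[Convex landscape, informal]\label{thm:inf:upper}
Let Assumption~\ref{as:model} hold.
\begin{enumerate}
\item[\rm(a)] For every nonconstant sample, $J_a$ is a convex, $1$-Lipschitz function of the log-weights. A subgradient costs one top eigenvector.
\item[\rm(b)] Let $\eta\in(0,1]$, $k:=\lceil(1+\eta)\eps n\rceil+\lceil\log(3/\delta)\rceil<n/2$ and $a:=\min\{4\ek,\frac12\}$. With probability at least $1-\delta$, the error of near-minimizers is $O\big((\eta^{-1}r+\sqrt{\ek\|\Sigma\|})/\sqrt{1-2\ek}\big)$.
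\item[\rm(c)] Let $\Sigma$ be isotropic or known, with $\nu_p\le K\nu_2$. Let $\bar\eps:=\eps+\log(3/\delta)/n$, $3\le B\le(60\bar\eps)^{-1/2}$ and $a:=B^{-2}$. With probability at least $1-\delta$, the error of near-minimizers is $O_{p,K}\big(r_0+\nu_2(\eps B+B^{1-p})\big)$.
\end{enumerate}
\end{theorem}

The formal versions are Proposition~\ref{prop:convex} and Theorems~\ref{thm:cov} and~\ref{thm:level}. Items (a) and (b) answer Question~1 and raise the threshold from $\frac13$ to $\frac12$. For any one fixed $p$ and small $\bar\eps$, item (c) with $B=(60\bar\eps)^{-1/p}$ gives the optimal order $r_0+\nu_2\eps^{1-1/p}$.

\paragraph{The price of convexity.}
This choice of $B$ depends on $p$. Our main lower bound shows that no other penalty does better.

\begin{theorem}[Limits of convex losses, informal]\label{thm:inf:lower}
Consider a loss~\eqref{eq:class} in dimension $d=2$, with $n\gtrsim\eps^{-2}\log(3/\delta)$ a multiple of $4$.
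\begin{enumerate}
\item[\rm(a)] If for every sample it is convex in the weights, or in a fixed positive power of them, then three outliers make its error arbitrarily large.
\item[\rm(b)] If for every sample it is convex in the log-weights, then there is a level $B\in[1,\infty]$ with the following property. For every $p\ge2$, its error is at least $\nu_2(\eps B+(3B)^{1-p})/40$, with probability at least $0.9$, for some adversary and some isotropic distribution with $\nu_p\le4\nu_2$.
\item[\rm(c)] For small $\eps$, every loss as in {\rm(b)} has error $\gtrsim\eps^{-1/3}r$ on some isotropic distribution. The loss $J_a$ with $a=\eps^{2/3}$ has error $\lesssim\eps^{-1/3}r$ on all of them, in every dimension.
\end{enumerate}
\end{theorem}

The formal versions are Proposition~\ref{prop:power}, Theorem~\ref{thm:lower} and Corollary~\ref{cor:price}. They answer Question~2: within the class~\eqref{eq:class} and in these coordinates, the landscape of~\cite{ORT} cannot be made convex without losing moment adaptation. In fact, a convex loss that is optimal for $p$ moments still errs by order $\eps^{1-1/p}$ on the uniform distribution on the four corners of a square (Corollary~\ref{cor:noadapt}). Table~\ref{tab} summarizes the comparison.

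\begin{table}[h]
\centering
\caption{Worst-case errors for isotropic distributions in the plane with $\nu_2=1$, for small $\eps$ and large $n$. Constants in the third column depend on $p$. In the last row, $1\lesssim B\lesssim\eps^{-1/2}$.}
\label{tab}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Loss & Convex in & Error if $\nu_p\le4$ & Worst ratio to $r$\\
\midrule
Capped simplex~\cite{ORT} & (nonconvex) & $\lesssim\eps^{1-1/p}$ & $\lesssim1$\\
Any loss~\eqref{eq:class} & $w^\alpha$, $\alpha>0$ & unbounded & unbounded\\
Any loss~\eqref{eq:class} & $\log w$ & $\gtrsim\eps B+B^{1-p}$ & $\gtrsim\eps^{-1/3}$\\
$J_a$ with $a=B^{-2}$ & $\log w$ & $\lesssim\eps B+B^{1-p}$ & $\lesssim\eps^{-1/3}$ at $B=\eps^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Why convexity prevents adaptation]
Trimming deletes $k$ points at no cost and refuses to remove more mass. A penalty that is convex in the log-weights cannot do both. If it resists a mild down-weighting of many points, then it charges for a severe down-weighting of a few points, in proportion to the depth. Distant outliers therefore keep enough weight to inflate the top eigenvalue by a factor of about $1+\eps B^2$. Other outliers can hide below this eigenvalue in an orthogonal direction, where they shift the mean by about $\eps B$.
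\end{remark}

\begin{remark}[Scope]
The lower bounds concern the class~\eqref{eq:class} in power or logarithmic coordinates. They do not cover penalties tuned on the data, programs that use a known scale, or relaxations in additional variables. The convex problem can be solved with polynomially many eigenvector computations (Proposition~\ref{prop:subgradient}), but we claim no speedup over existing estimators.
\end{remark}

\subsection{Related work and organization}

\paragraph{Landscapes and convex programs.}
The closest works are~\cite{ORT} and the earlier analyses of~\eqref{eq:capped} in~\cite{CDGS,ZJS,HLZ}. Filtering from uniform weights reaches breakdown point $\frac12$~\cite{ZJS,HLZ}; this is a property of the trajectory and not of the landscape. Convexity has entered the subject in several other ways. The convex program of~\cite{DKK} involves the unknown mean. The methods of~\cite{CDG,DM} solve a sequence of convex problems, each with a frozen center. The objectives of~\cite{DL} are convex in the location and involve a supremum of median-of-means statistics over directions. Sum-of-squares relaxations~\cite{KSS} are convex in lifted variables, and Chen, Sridharan and Steurer~\cite{CSS} showed that they attain the optimal order $\sqrt{\eps/(1-2\eps)}$ under bounded covariance. Proposition~\ref{prop:gap} obtains that order, as a deterministic inequality, from an unconstrained convex function of $n$ variables. We know of no earlier observable convex loss in the weights alone with a dimension-free optimal error.

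\paragraph{Moment adaptation.}
Trimmed means adapt to the moments~\cite{LM}, and~\cite{ORT}, sharpening~\cite{DKP}, brought this property to efficient reweighting. Median-of-means does not share it~\cite{dJM}. The expression $\eps B+B^{1-p}$ is the familiar error of truncation at a fixed level $B$, as in Huber's estimator~\cite{Huber}. What appears to be new is that convexity alone forces this behavior on every penalty, separable or not.

\paragraph{Borrowed ideas.}
All concentration in our upper bounds comes from the favorable samples of~\cite{ORT}. Passing to logarithms to gain convexity is the principle of geometric programming; for eigenvalues, see Kingman~\cite{Kingman}. Related uniqueness and geodesic convexity results are known for affine equivariant M-estimators~\cite{KT,Wiesel}, which use a determinant where we use the top eigenvalue. The middle term of~\eqref{eq:J} is the negative log empirical likelihood~\cite{Owen}. Lemma~\ref{lem:dissipation} uses the Hammersley--Chapman--Robbins inequality~\cite{CR}.

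\paragraph{Organization.}
Section~\ref{s:prelim} gives the definitions and the result we quote from~\cite{ORT}. Section~\ref{s:landscape} studies the landscape of $J_a$, and Section~\ref{s:lower} constructs the samples that defeat convex losses. Both sections are deterministic. Section~\ref{s:rates} turns them into rates, and the Appendix contains two short remaining proofs.

\section{Preliminaries}\label{s:prelim}

\paragraph{Additional notation.}
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\lesssim$ hides absolute constants. We write $\Delta_n^\circ$ for the weights with positive entries and $w^\circ$ for the uniform weights. For $\theta\in\re^n$, let $w(\theta)\in\Delta_n^\circ$ be proportional to $(e^{\theta_i})_i$. The \emph{trimmed fraction} of $w$ is $\kappa(w):=1-1/\max_i(nw_i)$, so that $w\in\Delta_{n,k}$ exactly when $\kappa(w)\le\ek$.

\subsection{Penalties and their error}

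\begin{definition}[Convexifying penalty]
A \emph{penalty} is a permutation-invariant function $R:\Delta_n^\circ\to[0,\infty]$ with $R(w^\circ)=0$. Let $L_x$ be as in~\eqref{eq:class}, and fix $d$. We call $R$
\begin{enumerate}
\item[(a)] \emph{$0$-convexifying} if $\theta\mapsto L_x(w(\theta))$ is convex for every nonconstant sample $x$;
\item[(b)] \emph{$\alpha$-convexifying}, for $\alpha>0$, if $L_x(\bar w)\le\frac12(L_x(w)+L_x(w'))$ for every nonconstant $x$ and all $w,w'\in\Delta_n^\circ$, where $\bar w\in\Delta_n^\circ$ is proportional to $\big((w_i^\alpha+(w_i')^\alpha)^{1/\alpha}\big)_i$.
\end{enumerate}
\end{definition}

Ordinary convexity in $w$ implies (b) with $\alpha=1$. Since minimizers need not exist, we measure accuracy through sublevel sets.

\begin{definition}[Error of a loss]
Let $\err(L_x,\mu):=\inf_t\,\sup\{\|\mu_w-\mu\|:L_x(w)\le t\}$, where $t$ ranges over the real numbers for which this set is nonempty.
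\end{definition}

When the minimum is attained, this is the error of the worst minimizer.

\subsection{Favorable samples}

\begin{definition}[{\cite[Definition~5]{ORT}}]\label{def:fav}
The sample is \emph{$(r_1,\ek)$-favorable} if
\begin{enumerate}
\item[(a)] $\|\mu_w-\mu\|\le r_1+\sqrt{\frac{\ek}{1-\ek}\big(F(w)+r_1^2/\ek\big)}$ for every $w\in\Delta_{n,k}$;
\item[(b)] $F(w^*)\le r_1^2/\ek$ for some $w^*\in\Delta_{n,k}$;
\item[(c)] $\Sigma_w(\mu)-\Sigma\succeq-(r_1^2/\ek)I_d$ for every $w\in\Delta_{n,k}$.
\end{enumerate}
\end{definition}

The next result is Theorem~23 of~\cite{ORT}. Its last sentence is established in the proofs of Proposition~24 and Theorem~25 there.

\begin{theorem}[\cite{ORT}]\label{thm:ORT}
There is an absolute constant $C_0$ such that the following holds under Assumption~\ref{as:model}. Let $\delta\in(0,1)$, $\eta\in(0,1]$, $r_1:=C_0\eta^{-1}r(n,\delta,\eps)$ and
\begin{equation}\label{eq:k}
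 k:=\lceil(1+\eta)\eps n\rceil+\lceil\log(3/\delta)\rceil<n/2 .
\end{equation}
With probability at least $1-\delta$, the sample is $(r_1,\ek)$-favorable. On the same event it is also $(r_1,2\ek)$-favorable.
\end{theorem}

For $k<n/2$, items (a) and (b) together with $\Sigma_{w^*}\preceq\Sigma_{w^*}(\mu)$ give
\begin{equation}\label{eq:good}
 \|\mu_{w^*}-\mu\|\le3r_1,\qquad \lambda_1(\Sigma_{w^*}+A)\le\lambda_1(\Sigma+A)+r_1^2/\ek .
\end{equation}

\section{A convex landscape in logarithmic weights}\label{s:landscape}

Throughout this section we fix a sample, $a\in(0,\frac12]$ and $A\succeq0$, and we write
\[
 \lambda(w):=\lambda_1(\Sigma_w+A),\qquad \gap(w):=J_a(w)-\inf_{\Delta_n^\circ}J_a .
\]
We assume that $A\ne0$ or that the sample is nonconstant, so that $\lambda>0$ on $\Delta_n^\circ$.

\subsection{Convexity, via pairwise differences}

\begin{proposition}[Convexity]\label{prop:convex}
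Let $K_{ij}:=\frac12(x_i-x_j)(x_i-x_j)^\top+A$. For all $\theta\in\re^n$,
\begin{equation}\label{eq:Jtheta}
 J_a(w(\theta))=a\log\lambda_1\Big(\frac1{n^2}\sum_{i,j}e^{\theta_i+\theta_j}K_{ij}\Big)+(1-2a)\max_i\theta_i-\frac1n\sum_i\theta_i .
\end{equation}
This function of $\theta$ is convex and $1$-Lipschitz. Let $w=w(\theta)$, let $v$ be a top unit eigenvector of $\Sigma_w+A$, and let $i_0$ maximize $\theta_i$. Then a subgradient at $\theta$ is
\begin{equation}\label{eq:subgrad}
 g_i=aw_i\Big(1+\frac{s_i}{\lambda(w)}\Big)+(1-2a)\mathbf 1_{\{i=i_0\}}-\frac1n,
 \qquad s_i:=\langle v,x_i-\mu_w\rangle^2+\langle v,Av\rangle .
\end{equation}
\end{proposition}

\begin{proof}
We have $\Sigma_w+A=\sum_{i,j}w_iw_jK_{ij}$. On substituting $w=w(\theta)$ in~\eqref{eq:J}, the normalizer $\log\sum_ie^{\theta_i}$ appears with coefficient $-2a+1-(1-2a)=0$. This gives~\eqref{eq:Jtheta}.

Up to a constant, the first term of~\eqref{eq:Jtheta} is $a\max_{\|v\|=1}\log\sum_{i,j}e^{\theta_i+\theta_j}\langle v,K_{ij}v\rangle$. Since $K_{ij}\succeq0$, this is a maximum of log-sum-exp functions and hence convex. The second term is convex because $a\le\frac12$.

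For a maximizing $v$, the $i$-th partial derivative of the log-sum-exp is
\[
 \frac{2w_i\sum_jw_j\langle v,K_{ij}v\rangle}{\lambda(w)}=w_i\Big(1+\frac{s_i}{\lambda(w)}\Big),
\]
which yields~\eqref{eq:subgrad}. Finally, $\sum_iw_is_i=\lambda(w)$, so $g$ is a probability vector minus $w^\circ$. Hence $\|g\|\le1$.
\end{proof}

\begin{lemma}[Near-minimizers trim little]\label{lem:trim}
For every $w\in\Delta_n^\circ$, $\kappa(w)\le2a+\gap(w)$.
\end{lemma}

\begin{proof}
Write $w=w(\theta)$ with $\max_i\theta_i=0$, and replace each $\theta_i$ by $\min\{\theta_i+1,0\}$. In~\eqref{eq:Jtheta}, the first term increases by at most $2a$ and the second does not change. The third decreases by $\frac1n\sum_i\min\{1,-\theta_i\}\ge\frac1n\sum_i(1-e^{\theta_i})=\kappa(w)$.
\end{proof}

\subsection{A dissipation inequality}

The optimality gap at $w$ is at least the decrease of $J_a$ along the segment from $w$ to any point of the capped simplex. The next lemma bounds this decrease.

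\begin{lemma}[Dissipation]\label{lem:dissipation}
Let $w\in\Delta_n^\circ$, $w^*\in\Delta_{n,k}$ and $b:=\|\mu_w-\mu_{w^*}\|$. For $t\in[0,1)$, define
\begin{gather*}
 \Lambda_t:=(1-t)\lambda(w)+t\lambda(w^*)+t(1-t)b^2,\qquad
 H_t:=\frac{1-t}{1-\kappa(w)}+\frac{t}{1-\ek},\\
 \Phi(t):=a-\ek+(1-2a)\Big(1-\frac1{(1-\ek)H_t}\Big)
 +\frac{(1-\ek-a)(1-t)^2b^2-a\lambda(w^*)}{\Lambda_t}.
\end{gather*}
Then $\gap(w)\ge\int_0^{t_0}\Phi(t)\,\frac{dt}{1-t}$ for every $t_0\in[0,1)$.
\end{lemma}

\begin{proof}
Let $w^t:=(1-t)w+tw^*$. The formula for the covariance of a mixture gives $\lambda(w^t)\le\Lambda_t$, and clearly $\max_inw^t_i\le H_t$. Therefore
\[
 J_a(w^t)\le\psi(t):=a\log\Lambda_t-\frac1n\sum_i\log(nw_i^t)+(1-2a)\log H_t,
\]
with equality at $t=0$. It suffices to show that $-(1-t)\psi'(t)\ge\Phi(t)$. Differentiation gives
\begin{gather*}
 (1-t)\Lambda_t'=\lambda(w^*)-\Lambda_t+(1-t)^2b^2,\qquad (1-t)H_t'=\frac1{1-\ek}-H_t,\\
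 (1-t)\frac{d}{dt}\,\frac1n\sum_i\log w_i^t=\frac1n\sum_i\frac{w_i^*}{w_i^t}-1 .
\end{gather*}
Let $\chi^2:=\sum_i(w_i^*-w_i^t)^2/w_i^t$. For every unit vector $v$, Cauchy--Schwarz gives
\[
 \langle v,\mu_{w^*}-\mu_{w^t}\rangle^2=\Big(\sum_i(w_i^*-w_i^t)\langle v,x_i-\mu_{w^t}\rangle\Big)^2\le\chi^2\Lambda_t ,
\]
so $\chi^2\ge(1-t)^2b^2/\Lambda_t$. Since $\frac1n\ge(1-\ek)w_i^*$,
\[
 \frac1n\sum_i\frac{w_i^*}{w_i^t}\ge(1-\ek)(1+\chi^2)\ge(1-\ek)\Big(1+\frac{(1-t)^2b^2}{\Lambda_t}\Big).
\]
Substituting these relations in $\psi'$ proves the claim.
\end{proof}

\begin{proposition}[Small gap $\Rightarrow$ small error]\label{prop:gap}
Let $k<n/2$ and $\min\{4\ek,\frac12\}\le a\le\frac12$. For every $w^*\in\Delta_{n,k}$ and every $w\in\Delta_n^\circ$ with finite gap,
\[
 \|\mu_w-\mu_{w^*}\|\le\sqrt{\frac{2a\,\lambda(w^*)}{1-2\ek}}\;\exp\Big(\frac{\gap(w)}{\ek(1-2\ek)}\Big).
\]
\end{proposition}

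\begin{proof}
Let $c_a:=a-\ek-(1-2a)\ek/(1-\ek)$, which increases with $a$. If $4\ek\le\frac12$, then $c_a\ge c_{4\ek}\ge2\ek$. Otherwise $a=\frac12$ and $c_a=\frac12-\ek$. In both cases $c_a\ge\ek(1-2\ek)$.

Let $b_0$ be the square root in the statement, and suppose $b>b'>b_0$. Put $t_0:=1-b'/b$. For $t\le t_0$, the last term of $\Phi(t)$ is nonnegative, because $1-\ek-a\ge\frac12-\ek$. As $H_t\ge1$, we get $\Phi(t)\ge c_a$. Lemma~\ref{lem:dissipation} then gives $\gap(w)\ge c_a\log(b/b')$. Let $b'\downarrow b_0$.
\end{proof}

\subsection{Higher moments, via favorability}

When $a\gg\ek$, Proposition~\ref{prop:gap} is wasteful. On a favorable sample the trimmed fraction is then of order $\ek$ rather than $a$, and the error improves accordingly.

\begin{proposition}[Favorable $\Rightarrow$ truncation rate]\label{prop:fav}
Suppose that $\Sigma+A=\sigma^2I_d$ and $12\ek\le a\le\frac18$. Suppose also that the sample is $(r_1,\ek)$-favorable and $(r_1,2\ek)$-favorable, with $r_1\le\sigma\ek/(6\sqrt a)$. Then every $w$ with $\gap(w)\le\ek^2$ satisfies $\|\mu_w-\mu\|\lesssim\sigma\ek/\sqrt a$.
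\end{proposition}

\begin{proof}
Let $w^*\in\Delta_{n,k}$ be as in Definition~\ref{def:fav}(b). Put $\kappa:=\kappa(w)$ and $\zeta:=a-6\ek+\kappa/2$. We have $\ek\le\frac1{96}$, so Lemma~\ref{lem:trim} gives $\kappa\le\frac13$ and $a/2\le\zeta\le2a\le\frac14$.

\emph{An upper bound on $F(w)$.} By Lemma~\ref{lem:dissipation}, some $t\in[0,\ek]$ has $\Phi(t)\le\ek$. For this $t$,
\[
 \frac1{(1-\ek)H_t}\le\frac{1-\kappa}{(1-\ek)^2}\le1-\kappa+3\ek,\qquad(1-\ek-a)(1-t)^2\ge\frac12 .
\]
Hence $(a-5\ek+\kappa/2)\Lambda_t+b^2/2\le a\lambda(w^*)$. Since $\Lambda_t\ge(1-\ek)\lambda(w)$, it follows that $\zeta\lambda(w)+b^2/2\le a\lambda(w^*)$. By~\eqref{eq:good},
\[
 \sigma^2+F(w)=\lambda_1(\Sigma_w(\mu)+A)\le\lambda(w)+\|\mu_w-\mu\|^2\le\lambda(w)+2b^2+18r_1^2 .
\]
Multiplying by $\zeta$ and using~\eqref{eq:good} again,
\[
 \zeta(\sigma^2+F(w))\le a\lambda(w^*)+36ar_1^2\le a\sigma^2+\frac{2ar_1^2}{\ek}\le(a+\ek)\sigma^2 .
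\]
By the definition of $\zeta$, this reads
\begin{equation}\label{eq:Fupper}
 \zeta F(w)\le\sigma^2(7\ek-\kappa/2).
\end{equation}

\emph{The trimmed fraction.} For $\xi\in(0,1]$ with $\frac32\xi\kappa\le\ek$, let $w':=(1-\xi)w^*+\xi w$. Then $w'\in\Delta_{n,2k}$, because
\[
 nw_i'\le\frac1{1-\ek}+\frac{\xi\kappa}{1-\kappa}\le\frac1{1-\ek}+\ek\le\frac1{1-2\ek}.
\]
Definition~\ref{def:fav}(c) at level $2k$ and the convexity of $F$ give
\begin{equation}\label{eq:mix}
 -\frac{r_1^2}{2\ek}\le F(w')\le\frac{r_1^2}{\ek}+\xi F(w).
\end{equation}
If $\kappa>\ek$, take $\xi=2\ek/(3\kappa)$. Then~\eqref{eq:mix} yields $F(w)\ge-9r_1^2\kappa/(4\ek^2)\ge-\sigma^2\kappa/(16a)$, so $\zeta F(w)\ge-\sigma^2\kappa/8$. With~\eqref{eq:Fupper}, this gives $\frac38\kappa\le7\ek$. In all cases, therefore, $\kappa\le20\ek$.

\emph{The mean.} We may now take $\xi=\frac1{30}$. By~\eqref{eq:Fupper}, $F(w)\le14\sigma^2\ek/a$, so~\eqref{eq:mix} gives $F(w')\le\sigma^2\ek/a$. Definition~\ref{def:fav}(a) at level $2k$ yields $\|\mu_{w'}-\mu\|\lesssim\sigma\ek/\sqrt a$. Finally, $\|\mu_w-\mu\|\le30(\|\mu_{w'}-\mu\|+3r_1)$.
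\end{proof}

\section{Lower bounds for convex losses}\label{s:lower}

In this section $R$ is an arbitrary penalty and $L_x$ is the loss~\eqref{eq:class}.

\subsection{Powers of the weights}

\begin{proposition}[Convexity in $w^\alpha$ $\Rightarrow$ breakdown]\label{prop:power}
Let $n\ge4$, $d\ge1$, $\alpha>0$, and let $R$ be $\alpha$-convexifying. There is $c=c(n,\alpha)>0$ with the following property. If $x_1=x_2=x_3=Me_1$ with $M\ge2$, and $\|x_i\|\le1$ for $i>3$, then $\err(L_x,0)\ge cM-1$.
\end{proposition}

\begin{proof}
The positive constants $c,C$ below depend only on $(n,\alpha)$ and may change from line to line. Suppose $w_i<1/n$, and pick $j$ with $w_j\ge1/n$. Let $w'$ be $w$ with these two entries exchanged, and let $\bar w$ be the $\alpha$-midpoint of $w$ and $w'$. Then $\bar w_i=\bar w_j\ge c$, and $\bar w_l\le Cw_l$ for all other $l$.

Consider the test sample whose $i$-th point is $e_1$ and whose other points are $0$. Its variance is at most $w_i$ under $w$, at most $1$ under $w'$, and at least $\bar w_i\bar w_j$ under $\bar w$. Since $R(w')=R(w)$, convexity gives
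\[
 R(\bar w)\le R(w)+\tfrac12\log w_i+C .
\]
Let $\beta:=w_1+w_2+w_3$. If $\beta$ is small enough, we can apply this step for $i=1,2,3$ in turn, each time to the previous midpoint. As $R\ge0$, we obtain $R(w)\ge\frac32\log(1/\beta)-C$.

For the sample in the statement, $\|\Sigma_w\|\ge\beta(1-\beta)(M-1)^2$ and $\|\Sigma_{w^\circ}\|\le M^2$. So $L_x(w)-L_x(w^\circ)\ge\frac12\log(1/\beta)-C$ for small $\beta$. Every $w$ with $L_x(w)\le L_x(w^\circ)$ therefore has $\beta\ge c$, and hence $\|\mu_w\|\ge cM-1$. Each nonempty sublevel set contains such a $w$.
\end{proof}

\subsection{The truncation level of a convex loss}

For the rest of this section, $d=2$, $R$ is $0$-convexifying, $\eps\in(0,\frac12)$, and $n\ge600/\eps^2$ is a multiple of $4$. Fix a multiple $\ell$ of $4$ with $\eps n/5\le\ell\le\eps n/4$.

Group the indices into \emph{pairs} $\{2i-1,2i\}$. Let $S$ be a union of pairs with $0<m:=|S|<n$. For $h\in\re$, define
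\[
 w^{S,h}:=w(-h\mathbf 1_S),\qquad\beta_h:=\sum_{i\in S}w_i^{S,h},\qquad\rho_m(h):=R(w^{S,h}).
\]
By symmetry, $\rho_m$ depends on $S$ only through $m$. Note that $\rho_m\ge0$, $\rho_m(0)=0$, $\beta_0=m/n$ and $\frac{d}{dh}\beta_h=-\beta_h(1-\beta_h)$.

\begin{definition}[Truncation level]\label{def:level}
The \emph{truncation level} of $R$ is the number $B\in[1,\infty]$ given by
$B^2:=\max\big\{1,\ \frac n\ell\sup_{h>0}\rho_\ell(h)/h\big\}$.
\end{definition}

For the penalty in $J_a/a$ one finds $B=a^{-1/2}$.

\begin{lemma}[Spreading]\label{lem:spread}
Each $\rho_m$ is convex. If $B<\infty$ and $m\ge\ell$, then $\rho_m$ is finite on $[0,\infty)$, and its difference quotients there are at most $B^2m/n$.
\end{lemma}

\begin{proof}
Take the test sample $x_i=((-1)^i,0)$. If $\theta$ is constant on each pair, then $\|\Sigma_{w(\theta)}\|=1$, so $L_x(w(\theta))=R(w(\theta))$. Thus $R(w(\theta))$ is convex on the subspace of such $\theta$. In particular, $\rho_m$ is convex.

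The vector $h\mathbf 1_S$ is the average of $(hm/\ell)\mathbf 1_{S'}$ over all unions of pairs $S'\subseteq S$ of size $\ell$. For $h\ge0$, this gives $\rho_m(h)\le\rho_\ell(hm/\ell)\le B^2(m/n)h$. A convex function on $[0,\infty)$ that lies below a linear function has no difference quotient exceeding that slope.
\end{proof}

The next lemma treats samples in which the first coordinate determines the weights. The second coordinate is then free to carry a bias.

\begin{lemma}[Hiding below the top eigenvalue]\label{lem:hide}
Let $Z>1$ and $x_i=(y_i,z_i)$, where $y_i=(-1)^iZ$ on $S$, $y_i=(-1)^i$ off $S$, and $z$ is constant on each pair. Define
\[
 \phi(h):=\log\big(1+\beta_h(Z^2-1)\big)+\rho_m(h).
\]
Suppose that $I\subseteq[0,\infty)$ satisfies:
\begin{enumerate}
\item[\rm(i)] for each $h\ge0$ there is $h'\in I$ with $\phi(h')\le\phi(h)$;
\item[\rm(ii)] $\sum_iw_i^{S,h}z_i^2\le1+\beta_h(Z^2-1)$ for all $h\in I$.
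\end{enumerate}
Then every nonempty sublevel set of $L_x$ contains $w^{S,h}$ for some $h\in I$.
\end{lemma}

\begin{proof}
Let $x^0_i:=(y_i,0)$. Then $L_x\ge L_{x^0}$ and $L_{x^0}(w^{S,h})=\phi(h)$. Consider the group generated by the permutations of whole pairs inside $S$, those inside its complement, and the simultaneous swap within all pairs. Each element maps $y$ to $\pm y$, and so preserves $L_{x^0}$. The orbits are $S$ and its complement.

Given $w$, average $\log w$ over this group. By convexity, we obtain $h\in\re$ with $\phi(h)\le L_{x^0}(w)\le L_x(w)$. Since $\phi(h)\ge\phi(0)$ for $h\le0$, condition (i) lets us take $h\in I$.

Under $w^{S,h}$, the first coordinate has mean zero and the two coordinates are uncorrelated. By (ii), the variance of the first coordinate is the top eigenvalue. Hence $L_x(w^{S,h})=\phi(h)\le L_x(w)$.
\end{proof}

\subsection{Two hard samples}

Let $\calP_p$ be the set of isotropic distributions on $\re^2$ with $\nu_p\le4\nu_2$. Let $P_\square$ be the uniform distribution on $\{\pm1\}^2$. It has mean $0$ and covariance $I_2$, and it belongs to every $\calP_p$. The first sample below exploits a large level $B$, and the second a small one.

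\begin{proposition}[Hard samples]\label{prop:samples}
Let $B$ be the truncation level of $R$.
\begin{enumerate}
\item[\rm(a)] For each finite $B'\in[1,B]$ there is a sample $x$ with $\err(L_x,0)\ge\eps B'/10$ whose empirical distribution is within total variation distance $\eps/2$ of $P_\square$.
\item[\rm(b)] Let $p\ge2$ and $Z:=3B$, and suppose $Z^{-p}\ge\eps$. There is a sample $x$ with $\err(L_x,0)\ge Z^{1-p}/4$ whose empirical distribution lies in $\calP_p$, has mean $0$ and $\nu_2\le\sqrt2$, and is supported on six points of norm at most $\sqrt2Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both samples have the form in Lemma~\ref{lem:hide}. We will use
\begin{equation}\label{eq:slope}
 \frac{d}{dh}\log\big(1+\beta_h(Z^2-1)\big)=-\frac{\beta_h(1-\beta_h)(Z^2-1)}{1+\beta_h(Z^2-1)} .
\end{equation}

\emph{Proof of (a).} Let $m=\ell$, $Y:=\max\{1,B'/2\}$ and $\gamma:=\frac{\ell}{n-\ell}(Y^2-1)$. The points of $S$ are $(\pm Z,0)$, with $Z$ chosen below. Outside $S$, place $\ell$ points at $(\pm1,Y)$, and spread the other $n-2\ell$ points equally over $\{\pm1\}^2$. The distance to $P_\square$ is at most $2\ell/n\le\eps/2$. Moreover, $\sum_iw^{S,h}_iz_i^2\le1+\gamma$ for every $h$.

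If $\gamma=0$, take $Z=2$ and $I=[0,\infty)$. Conditions (i) and (ii) then hold.

If $\gamma>0$, then $B\ge B'>2$, and so $\sup_{h>0}\rho_\ell(h)/h=B^2\ell/n>\gamma$. Choose $h_1>0$ with $\rho_\ell(h_1)\ge\gamma h_1$. By convexity, $\rho_\ell(h)\ge\rho_\ell(h_1)+\gamma(h-h_1)$ for $h\ge h_1$. Define $Z$ by $\beta_{h_1}(Z^2-1)=\gamma$, and let $I=[0,h_1]$. For $h\ge h_1$, the derivative~\eqref{eq:slope} is at least $-\gamma$, so $\phi(h)\ge\phi(h_1)$. This proves (i). For $h\in I$ we have $\beta_h(Z^2-1)\ge\gamma$, which proves (ii).

In both cases Lemma~\ref{lem:hide} applies. For every $h\ge0$,
\[
 \sum_iw_i^{S,h}z_i=(1-\beta_h)\frac{\ell\,Y}{n-\ell}\ge\frac{\ell\,Y}{n}\ge\frac{\eps B'}{10}.
\]

\emph{Proof of (b).} Let $m$ be the largest multiple of $4$ not exceeding $nZ^{-p}$, and let $q:=m/n$. Then $m\ge\ell$ and $Z^{-p}/2\le q\le Z^{-p}\le Z^{-2}\le\frac19$. Put $c:=qZ/(1-q)<1$. The points of $S$ are $(\pm Z,Z)$. The others are spread equally over the four points $(\pm1,-c\pm\sqrt{1-c^2})$.

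The empirical mean is $0$ and the empirical covariance is $(1+q(Z^2-1))I_2$, so $1\le\nu_2\le\sqrt2$. The points off $S$ have norm at most $\sqrt3$. Hence $\nu_p\le\sqrt3+\sqrt2Zq^{1/p}\le4$.

Condition (ii) holds with equality for all $h$. As long as $q/2\le\beta_h\le q$, the derivative~\eqref{eq:slope} is at most
\[
 -\frac12\cdot\frac q2\cdot\frac89\cdot\frac{8Z^2}{9}=-\frac{16}{9}\,qB^2 .
\]
By Lemma~\ref{lem:spread}, $\phi$ decreases on this range. So (i) holds with $I=\{h:\beta_h\le q/2\}$. For $h\in I$,
\[
 \Big|\sum_iw_i^{S,h}z_i\Big|=\frac{(q-\beta_h)Z}{1-q}\ge\frac{qZ}2\ge\frac{Z^{1-p}}4 .\qedhere
\]
\end{proof}

\section{Statistical and optimization rates}\label{s:rates}

Assumption~\ref{as:model} is in force throughout this section.

\subsection{Upper bounds}

In the next two theorems, $\varsigma\in[0,\nu_2]$ is an optional ridge. The events do not depend on it.

\begin{theorem}[Bounded covariance]\label{thm:cov}
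Let $k$ be as in~\eqref{eq:k}, $a=\min\{4\ek,\frac12\}$ and $A=\varsigma^2I_d$. With probability at least $1-\delta$, every $w$ with $\gap(w)\le\ek(1-2\ek)$ satisfies
\[
 \|\mu_w-\mu\|\lesssim\frac{\eta^{-1}r(n,\delta,\eps)+\sqrt{\ek\|\Sigma\|}}{\sqrt{1-2\ek}} .
\]
\end{theorem}

\begin{proof}
On the event of Theorem~\ref{thm:ORT}, \eqref{eq:good} gives $a\lambda(w^*)\le8\ek\|\Sigma\|+4r_1^2$ and $\|\mu_{w^*}-\mu\|\le3r_1$. Apply Proposition~\ref{prop:gap}.
\end{proof}

\begin{theorem}[Known or isotropic covariance]\label{thm:level}
Let $A=(\|\Sigma\|+\varsigma^2)I_d-\Sigma$, which equals $\varsigma^2I_d$ in the isotropic case. Let $\bar\eps:=\eps+\log(3/\delta)/n$, $3\le B\le(60\bar\eps)^{-1/2}$, $a=B^{-2}$ and $p\ge2$. With probability at least $1-\delta$, every $w$ with $\gap(w)\le\bar\eps^2$ satisfies
\[
 \|\mu_w-\mu\|\lesssim r_0+\nu_2\Big(\eps B+\Big(\frac{6C_0\nu_p}{\nu_2}\Big)^pB^{1-p}\Big).
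\]
\end{theorem}

\begin{proof}
Define
\[
 \eps':=\max\Big\{\bar\eps,\ \frac{6C_0r_0}{\nu_2B},\ \Big(\frac{6C_0\nu_p}{\nu_2B}\Big)^p\Big\},\qquad\eps'':=\min\Big\{\eps',\frac a{60}\Big\}\ge\bar\eps .
\]
Since $\nu_2B\log(3/\delta)/n\le r_0$, it suffices to bound the error by a multiple of $\nu_2B\eps'$. The sample also satisfies Assumption~\ref{as:model} at level $\eps''$. Apply Theorem~\ref{thm:ORT} at that level with $\eta=1$. As $\eps''n\ge\log(3/\delta)>1$, we have $2\eps''\le\ek\le5\eps''\le a/12$.

Suppose first that $\eps''=\eps'$. Then
\[
 r_1\le C_0\big(r_0+\nu_p(\eps')^{1-1/p}\big)\le\nu_2B\eps'/3\le\nu_2B\ek/6 .
\]
Proposition~\ref{prop:fav} applies with $\sigma^2=\nu_2^2+\varsigma^2$, and gives the claim.

Otherwise $\eps'>a/60$, $\ek\ge a/30$ and $r_1\lesssim r_0+\nu_2\sqrt a$. By Proposition~\ref{prop:gap} and~\eqref{eq:good}, the error is $\lesssim r_0+\nu_2\sqrt a\lesssim\nu_2B\eps'$.
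\end{proof}

If $A=0$, the infimum of $J_a$ can be $-\infty$. The next lemma, proved in Appendix~\ref{app:degenerate}, covers this case.

\begin{lemma}[Degenerate samples]\label{lem:degenerate}
When $A=0$, the bounds of Theorems~\ref{thm:cov} and~\ref{thm:level} hold for $\err(J_a/a,\mu)$ on the same events, whether or not $\inf J_a$ is finite.
\end{lemma}

\subsection{Lower bounds and the price of convexity}

\begin{theorem}[Every convex loss truncates]\label{thm:lower}
Let $d=2$, $\eps\in(0,\frac12)$, and let $n\ge600/\eps^2$ be a multiple of $4$. Let $R$ be a $0$-convexifying penalty with truncation level $B$.
\begin{enumerate}
\item[\rm(a)] For the clean distribution $P_\square$, some adversary achieves $\err(L_x,\mu)\ge\eps B/10$ with probability at least $0.9$.
\item[\rm(b)] For every $p\ge2$ there are a clean distribution in $\calP_p$ and an adversary such that, with probability at least $0.9$,
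\[
 \err(L_x,\mu)\ge\frac{\nu_2}{40}\big(\eps B+(3B)^{1-p}\big).
\]
\end{enumerate}
If $B=\infty$, these statements mean that the error can be made arbitrarily large.
\end{theorem}

\begin{proof}
Let the clean distribution $P$ be $P_\square$ for the sample of Proposition~\ref{prop:samples}(a). For the sample of Proposition~\ref{prop:samples}(b), let $P$ be its empirical distribution. In both cases $P$ has at most six atoms, so the clean empirical distribution $P_n$ satisfies $\mathbb E\,\mathrm{TV}(P_n,P)\le\frac12\sqrt{6/n}$. By Markov's inequality, $\mathrm{TV}(P_n,P)\le\eps/2$ with probability at least $0.9$. On this event, the adversary can produce the hard sample, up to order, with at most $\eps n$ replacements. The order is irrelevant because $R$ is symmetric. This proves (a).

If $(3B)^{-p}\ge\eps$, the second sample gives error at least $\nu_2(3B)^{1-p}/6$. Otherwise $\eps B/10\ge(3B)^{1-p}/30$. So one of the two distributions gives error at least $\nu_2\max\{\eps B/10,(3B)^{1-p}/30\}$, which implies (b).
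\end{proof}

\begin{corollary}[No moment adaptation]\label{cor:noadapt}
In the setting of Theorem~\ref{thm:lower}, let $p\ge2$ and $Q\ge1$. Suppose that $\err(L_x,\mu)\le Q\nu_2\eps^{1-1/p}$ with probability greater than $0.1$, for every distribution in $\calP_p$ and every adversary. Then, for $P_\square$, some adversary achieves $\err(L_x,\mu)\ge\eps^{1-1/p}/(1200\,Q)$ with probability at least $0.9$.
\end{corollary}

\begin{proof}
Item (b) gives $(3B)^{1-p}\le40Q\eps^{1-1/p}$, so $3B\ge\eps^{-1/p}/(40Q)$. Now apply item (a).
\end{proof}

\begin{corollary}[The price of convexity]\label{cor:price}
Let $0<\eps\le120^{-3}$ and $\delta\in(0,1)$, and let $n\ge600\,\eps^{-2}\log(3/\delta)$ be a multiple of $4$.
\begin{enumerate}
\item[\rm(a)] For every $0$-convexifying penalty in dimension $2$, there are an isotropic distribution and an adversary such that $\err(L_x,\mu)\gtrsim\eps^{-1/3}r(n,\delta,\eps)$ with probability at least $0.9$.
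\item[\rm(b)] Let $a=\eps^{2/3}$ and $A=0$. In every dimension, for every isotropic distribution and every adversary, $\err(J_a/a,\mu)\lesssim\eps^{-1/3}r(n,\delta,\eps)$ with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
\emph{Proof of (a).} In the plane, the condition on $n$ gives $r_0\le\nu_2\eps$. Letting $p\to\infty$ in~\eqref{eq:rate} shows that $r\le2M\eps$ whenever $\|X-\mu\|\le M$ almost surely. Let $B$ be the truncation level and $Z=3B$.

If $Z\ge\eps^{-1/3}$, use $P_\square$. Then $r\lesssim\eps$, and the error is $\gtrsim\eps^{2/3}$. If $Z<\eps^{-1/3}$, use the sample of Proposition~\ref{prop:samples}(b) with $p=2$, as in the proof of Theorem~\ref{thm:lower}. Then $r\lesssim Z\eps$, and the error is at least $1/(4Z)$. The ratio is $\gtrsim1/(Z^2\eps)\ge\eps^{-1/3}$.

\emph{Proof of (b).} We have $\bar\eps\le2\eps$, so Theorem~\ref{thm:level} and Lemma~\ref{lem:degenerate} apply with $B=\eps^{-1/3}$. Let $r_\eps:=\inf_{p\ge2}\nu_p\eps^{1-1/p}\ge\nu_2\eps$.

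If $6C_0r_\eps<\nu_2B\eps$, then $(6C_0\nu_p/(\nu_2B))^p<\eps$ for some $p$. The error is then $\lesssim r_0+\nu_2B\eps\le Br$. Otherwise take $p=2$. The error is $\lesssim r_0+\nu_2/B=r_0+\nu_2B^2\eps\lesssim Br$.
\end{proof}

\subsection{Optimization}

Any method of nonsmooth convex optimization applies to~\eqref{eq:Jtheta}. We record the simplest one; the proof is in Appendix~\ref{app:subgradient}.

\begin{proposition}[Subgradient method]\label{prop:subgradient}
Let $A\ne0$, $M:=\max_i\|x_i\|$ and $\Theta:=\sqrt{2an}\,\log(2+4M^2/\|A\|)$. Then $J_a$ attains its minimum. Start from $\theta^1=0$ and set $\theta^{t+1}=\theta^t-\Theta T^{-1/2}g^t$, with $g^t$ given by~\eqref{eq:subgrad} at $\theta^t$. The average $\bar\theta$ of $\theta^1,\ldots,\theta^T$ satisfies $\gap(w(\bar\theta))\le\Theta/\sqrt T$.
\end{proposition}

The size of the outliers and of the ridge enter only through a logarithm, and no pruning is needed. Without pruning, the iteration bounds of~\cite{ORT} are polynomial in $M$.

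\appendix
\section{Remaining proofs}

\subsection{Proof of Proposition~\ref{prop:subgradient}}\label{app:subgradient}

Since $\lambda(w)\ge\|A\|$, the function $J_a$ tends to $+\infty$ at the boundary of $\Delta_n$. It therefore has a minimizer $w=w(\hat\theta)$, and we normalize $\max_i\hat\theta_i=0$. By Danskin's theorem applied to~\eqref{eq:Jtheta},
\[
 \frac1n=aw_i\Big(1+\frac{s_i}{\lambda(w)}\Big)+(1-2a)\pi_i\qquad\text{for all }i .
\]
Here $s$ is a convex combination of the score vectors in~\eqref{eq:subgrad}, and $\pi$ is a probability vector supported on $\{i:\hat\theta_i=0\}$.

The first terms on the right sum to $2a$, so at most $2an$ indices have $\hat\theta_i<0$. Also, $\max_jw_j\le1/(an)$. For an index with $\hat\theta_i<0$, it follows that
\[
 e^{\hat\theta_i}=\frac{w_i}{\max_jw_j}\ge\frac1{1+s_i/\lambda(w)}\ge\frac1{2+4M^2/\|A\|}.
\]
Thus $\|\hat\theta\|\le\Theta$. With step size $\gamma$, convexity and $\|g^t\|\le1$ give
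\[
 \|\theta^{t+1}-\hat\theta\|^2\le\|\theta^t-\hat\theta\|^2-2\gamma\gap(w(\theta^t))+\gamma^2 .
\]
Sum over $t\le T$, take $\gamma=\Theta T^{-1/2}$, and apply Jensen's inequality.

\subsection{Proof of Lemma~\ref{lem:degenerate}}\label{app:degenerate}

If $\inf J_a$ is finite, the weights covered by either theorem form a nonempty sublevel set, and there is nothing more to prove. Suppose that $\inf J_a=-\infty$.

Write $w=w(\theta)$ with $\max_j\theta_j=0$, and let $G_i:=\{j:x_j\ne x_i\}$. For each $j\in G_i$, the first term of~\eqref{eq:Jtheta} is at least $a(\theta_i+\theta_j)-C$, where $C$ depends only on the sample. If $|G_i|\ge an$, averaging over $j\in G_i$ gives $J_a(w)\ge a\theta_i-C$. So $w_i\to0$ for all such $i$ as $J_a(w)\to-\infty$.

Every other observation is repeated more than $(1-a)n\ge n/2$ times, so all of them equal a single point $x_*$. Hence $\mu_w\to x_*$ as $J_a(w)\to-\infty$, and $\err(J_a/a,\mu)=\|x_*-\mu\|$.

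Let $w^\varsigma$ minimize the loss with $A=\varsigma^2I_d$. These losses decrease pointwise to $J_a$ as $\varsigma\downarrow0$. Therefore $J_a(w^\varsigma)\to-\infty$ and $\mu_{w^\varsigma}\to x_*$. Each $w^\varsigma$ obeys the bound of the relevant theorem, and so does the limit.

\end{document}
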